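\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}

\begin{document}

\title{On almost sure deviations of the frequency spectrum in the infinite occupancy scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number $R_{n,k}$ of cells containing exactly $k$ out of $n$ balls, jointly in $n$ and $k$ and for arbitrary cell probabilities. For deviations that are rare but do not exceed the mean, an explicit series decides whether a given boundary is crossed infinitely often, up to a factor $1+\varepsilon$ in the exponent. The series is the same for the fixed-size and the poissonised schemes. We deduce laws of the logarithm with exact constants for growing ranges of $k$, provided the means dominate the logarithmic factor. We also obtain a necessary and sufficient condition for the uniform strong law of large numbers over increasing sets of $k$, which disproves a conjecture of Gnedin, Hansen and Pitman. For power laws with a small remainder, we find the almost sure lower and upper limits of the first $k$ with $R_{n,k}=0$.
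\end{abstract}

\section{Introduction}

Balls $1,2,\dots$ fall independently into cells $X_1,X_2,\dots$, where $\PP(X_j=i)=p_i$ and $p_1\ge p_2\ge\dots>0$. Let $J_i(n)$ be the number of balls in cell $i$ after $n$ throws, and let
\[
R_{n,k}=\sum_{i=1}^\infty \II(J_i(n)=k),\qquad R^*_{n,k}=\sum_{i=1}^\infty \II(J_i(n)\ge k),\qquad k\ge1 .
\]
The sequence $(R_{n,k})_{k\ge1}$ is the \emph{frequency spectrum} of the sample, and we call $k$ the \emph{level}. In the poissonised scheme $n$ is replaced by an independent Poisson process $P(t)$ of rate one. The processes $P_i(t)=J_i(P(t))$ are then independent Poisson processes of rates $p_i$. Put $\pi_k(x)=e^{-x}x^k/k!$ and
\[
\Phi_k(t)=\EE R_{P(t),k}=\sum_{i=1}^\infty\pi_k(tp_i),\quad B_{n,k}=\Var R_{P(n),k},\quad Y_{n,k}=R_{n,k}-\EE R_{n,k}.
\]
For all $n,k\ge1$ we have
\begin{equation}\label{mean}
(1-1/e)\Phi_k(n)\le B_{n,k}\le\Phi_k(n),\qquad |\EE R_{n,k}-\Phi_k(n)|\le1 .
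\end{equation}
The first relation holds because $\pi_k\le1/e$. The second holds because the total variation distance between the binomial law with parameters $n,p$ and the Poisson law with mean $np$ is at most $p$ (Barbour and Hall, 1984).

Karlin (1967) proved strong laws and central limit theorems for this model. Most of them assume that $\alpha(x)=\#\{i:\ p_i\ge1/x\}$ varies regularly, with an index $\theta\in[0,1]$. Dutko (1989) and Barbour and Gnedin (2009) removed this assumption from the central limit theorems, asking only that the variances tend to infinity.

Gnedin, Hansen and Pitman (2007, Section 4) conjectured that, for fixed $k$, the condition $\Phi_k(n)\to\infty$ implies $R_{n,k}/\EE R_{n,k}\to1$ a.s.

Ben-Hamou, Boucheron and Ohannessian (2017) gave concentration inequalities for $R_{n,k}$ at a given pair $(n,k)$. Buraczewski, Dovgay and Marynych (2020) obtained Poisson limits at growing levels under assumptions of regular variation type.

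Chebunin (2017) bounded $R_{n,k}-R_{P(n),k}$ almost surely for fixed $k$ and regularly varying $\alpha$. Treating the counts as an array of random variables, he deduced that
\begin{equation}\label{cheb}
\limsup_{n\to\infty}\frac{|Y_{n,k}|}{\sqrt{2B_{n,k}\ln n}}\le1\quad\textrm{a.s.}
\end{equation}
if $\Phi_k(n)/\ln n\to\infty$. He left the law of the iterated logarithm (LIL) open.

The LIL was proved by Buraczewski, Iksanov and Kotelnikova (2023) for $R^*_{n,k}$ and by Iksanov and Kotelnikova (2023) for $R_{n,k}$. In both papers $k$ is fixed and $\alpha$ varies regularly, with further conditions when $\theta=0$ or $\theta=k=1$.

One fixed level is a small part of the spectrum. Under Zipf's law the number of well populated levels grows as a power of $n$, and the estimators of Good (1953) are defined at each of them. Here we let both $n$ and $k$ vary over an arbitrary set, and we assume nothing about $(p_i)$.

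Call a pair $a=(n,k)$ of positive integers a \emph{site}. Write $R_a=R_{n,k}$, $N_a=R_{P(n),k}$, $m_a=\Phi_k(n)$ and $B_a=B_{n,k}$. The Cram\'er transform of $N_a-m_a$ is
\[
I_a(x)=\sup_{\lambda\in{\mathbb R}}\Big\{\lambda(m_a+x)-\sum_{i=1}^\infty\ln\big(1+(e^\lambda-1)\pi_k(np_i)\big)\Big\}.
\]
It has order $x^2/m_a$ for $|x|\le m_a$ (Lemma 1). We give each level its own clock, the increasing function
\[
u_k(t)=2k\ln t-\ln\Phi_k(t).
\]
The sites are partitioned into finite \emph{blocks} $\{(n,k):\ j\le u_k(n)<j+1\}$, where $k\ge1$ and $j\in{\mathbb Z}$. We write $v_a\to\infty$ along a set $D$ if $\{a\in D:\ v_a\le M\}$ is finite for every $M$.

Our main result says that, on the exponential scale, the spectrum behaves as if one independent trial were made in each block.

\begin{Theorem}
Let $(p_i)$ be arbitrary. Let $D$ be an infinite set of sites, and let real numbers $x_a$, $a\in D$, satisfy
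\[
0<|x_a|\le m_a,\qquad I_a(x_a)\to\infty\ \textrm{ along } D .
\]
Call $a\in D$ exceptional if $(R_a-m_a)/x_a\ge1$. Put
\[
\Sigma(s)=\sum_\beta\ \max_{a\in\beta\cap D}e^{-sI_a(x_a)},
\]
where the sum runs over the blocks $\beta$ that meet $D$.

{\rm(i)} If $\Sigma(s)<\infty$ for some $s\in(0,1)$, then a.s. only finitely many sites are exceptional.

{\rm(ii)} If $\Sigma(s)=\infty$ for some $s>1$, then a.s. infinitely many sites are exceptional.

Both statements also hold with $N_a$ in place of $R_a$.
\end{Theorem}

The theorem does not decide the case in which the abscissa of convergence of $\Sigma$ equals one. This case has no effect on the limits below. Denote by $\cN_D(T)$ the number of blocks that contain a site $(n,k)\in D$ with $n\le T$.

\begin{Corollary}
Let $(p_i)$ be arbitrary.

{\rm(a)} Let $\cK_n$ be non-empty finite intervals of levels. Suppose that their endpoints and the sums $W_n=\sum_{k\in\cK_n}k$ are non-decreasing in $n$, and that $\min_{k\in\cK_n}\Phi_k(n)/\ln(W_n\ln n)\to\infty$. Then, for either sign,
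\[
\limsup_{n\to\infty}\ \max_{k\in\cK_n}\frac{\pm Y_{n,k}}{\sqrt{2B_{n,k}\ln(W_n\ln n)}}=1\quad\textrm{a.s.}
\]

{\rm(b)} Let $D$ be any infinite set of sites with $n\ge2$ along which $\Phi_k(n)/\ln n\to\infty$. Then
\[
\limsup_{(n,k)\in D,\ n\to\infty}\frac{|Y_{n,k}|}{\sqrt{2B_{n,k}\ln n}}=\sqrt\tau\quad\textrm{a.s.},\qquad
\tau=\limsup_{T\to\infty}\frac{\ln\cN_D(T)}{\ln T},
\]
and always $\tau\le1$.
\end{Corollary}

In part (a) the logarithmic factor is equivalent to $\ln\ln n$ for a fixed level, to $\ln k_n+\ln\ln n$ for a moving level $k_n$, and to $2\ln K_n+\ln\ln n$ for all levels up to $K_n$. The first case is a LIL under the single condition $\Phi_k(n)/\ln\ln n\to\infty$. It unifies the normalisations found by Iksanov and Kotelnikova (2023). It also covers the whole case $\theta=k=1$, for which they have in general only the upper bound. Part (b) shows that (\ref{cheb}) holds for every $(p_i)$, simultaneously at all well populated levels.

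\begin{Corollary}
Let $(p_i)$ be arbitrary, and let $\cK_1\subseteq\cK_2\subseteq\dots$ be non-empty finite sets of levels. Then
\begin{equation}\label{slln}
\max_{k\in\cK_n}\Big|\frac{R_{n,k}}{\Phi_k(n)}-1\Big|\xrightarrow[n\to\infty]{\textrm{a.s.}}0
\end{equation}
if and only if
\begin{equation}\label{series}
\sum_{n=1}^\infty\ \sum_{k\in\cK_n}\frac kn\,e^{-\varepsilon\Phi_k(n)}<\infty\quad\textrm{for every }\varepsilon>0 .
\end{equation}
The same holds with $R_{P(n),k}$ in place of $R_{n,k}$.
\end{Corollary}

For example, take $\lceil\ln j\rceil$ cells of probability $c2^{-j}$ for each $j\ge2$, where $c$ is the normalising constant. For every fixed $k$, the mean $\Phi_k(n)=\sum_j\lceil\ln j\rceil\pi_k(cn2^{-j})$ has order $\ln\ln n$. It tends to infinity, but (\ref{series}) fails for $\cK_n=\{k\}$. So the conjecture of Gnedin, Hansen and Pitman is false, in both schemes.

For power laws we can say where the regular part of the spectrum ends. Let $G_n=\min\{k\ge1:\ R_{n,k}=0\}$ be the first empty level.

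\begin{Corollary}
Assume that, for some $\sigma>0$ and $\theta\in(0,1)$,
\begin{equation}\label{zipf}
\alpha(x)=\sigma x^\theta+o\big(\sqrt{x^\theta\ln x}\big)\quad\textrm{as } x\to\infty .
\end{equation}
Put $g_n=\big((1+\theta)\sigma n^\theta/\ln n\big)^{1/(1+\theta)}$.

{\rm(a)} For non-decreasing $K_n$ and $\cK_n=\{1,\dots,K_n\}$, relation (\ref{slln}) holds if and only if $K_n=o(g_n)$.

{\rm(b)} We have $G_n/g_n\to1$ in probability, whereas
\[
\liminf_{n\to\infty}\frac{G_n}{g_n}=2^{-1/(1+\theta)},\qquad \limsup_{n\to\infty}\frac{G_n}{g_n}=1\quad\textrm{a.s.}
\]
\end{Corollary}

Condition (\ref{zipf}) holds for the Zipf--Mandelbrot law $p_i=c(i+q)^{-1/\theta}$. Under (\ref{zipf}), Corollary 1(a) applies to the levels $k\le n^\gamma$ whenever $0<\gamma<\theta/(1+\theta)$ (see Lemma 6). For these levels the upper limit in Corollary 1(b) is therefore $\sqrt{2\gamma}$, which can be arbitrarily close to one. Thus the single logarithm in (\ref{cheb}) is the correct order for the spectrum, and the universal constant $1$ cannot be lowered.

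\begin{Remark}
\rm Theorem 1 needs some restriction on the size of $x_a$. Take the sites with $k=\lceil np_1+2\sqrt{n\ln\ln n}\rceil$ and $x_a=1-m_a$. Then $m_a=n^{-1/2+o(1)}$ and $I_a(x_a)\sim\frac12\ln n$, so $\Sigma(s)=\infty$ for $s<2$. However, the classical LIL gives $R_a=0$ for all large $n$ a.s.
\end{Remark}

\begin{Remark}
\rm Theorem 1 includes levels $k$ much larger than $\sqrt n$. Such levels can be well populated: if cells of probability $k/n$ have total mass $\delta$, then $\Phi_k(n)$ is at least of order $\delta nk^{-3/2}$. Their blocks have length $O(n/k)$, much less than the typical value of $|P(n)-n|$. At these levels we cannot replace $R_{n,k}$ by $R_{P(n),k}$, and we compare the distributions instead. As in Barbour and Gnedin (2009), this is done by setting aside a popular cell. Density bounds of the kind used in Lemma 2 appear in D\"umbgen, Samworth and Wellner (2019). The monotone majorant in Lemma 5 was used by Iksanov and Kotelnikova (2023). Chaining and the truncated second moment method are classical. The key to applying them without regularity is the clock $u_k$, in which each level has an exactly exponential overlap function (Lemma 4).
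\end{Remark}

Section 2 contains the proof of Theorem 1, and Section 3 the proofs of the corollaries. Lemmas 1--3 and 6 are proved in the Appendix.

\section{Proof of Theorem 1}

The letters $c,C$ denote positive constants that depend at most on $(p_i)$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. Termwise differentiation and summation give
\[
t\Phi_k'(t)=k\Phi_k(t)-(k+1)\Phi_{k+1}(t),\quad t\frac{d}{dt}\EE R^*_{P(t),k}=k\Phi_k(t),\quad \sum_{k\ge1}k\Phi_k(t)=t .
\]
Hence
\begin{equation}\label{flux}
\Phi_k(t)u_k'(t)=\frac{k\Phi_k(t)+(k+1)\Phi_{k+1}(t)}t=\frac d{dt}\EE\big(R^*_{P(t),k}+R^*_{P(t),k+1}\big),
\end{equation}
and
\begin{equation}\label{clock}
u_k'(t)\ge\frac kt,\qquad |(\ln\Phi_k)'|\le u_k',\qquad \sum_{k\ge1}\Phi_ku_k'\le2,\qquad k\Phi_k(t)\le t .
\end{equation}
We also use the bound $\pi_k(x)\le\pi_k(k)\le k^{-1/2}$.

\begin{Lemma}
The following statements hold uniformly in the site $a$, with $m=m_a$.

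{\rm(a)} $I_a(x)\asymp x^2/m$ for $|x|\le m$, and $I_a(x)\sim x^2/(2B_a)$ as $x/m\to0$. Also $I_a(-m)=-\ln\PP(N_a=0)$. This number lies in $[m,2m]$ and is equivalent to $m$ as $k\to\infty$.

{\rm(b)} For every $\varepsilon>0$ there is $\delta\in(0,1/3)$ such that $|I_a(y)-I_a(x)|\le\varepsilon I_a(x)$ whenever $|x|\le m$, $y\ge-m$ and $|y-x|\le\delta|x|$.

{\rm(c)} Let $-m\le y\le4m/3$. There is $z\ge0$ such that $z-1$ has the sign of $y$, $|z-1|\le C|y|/m$, and the measure $Q$ with density $L=z^{N_a}/\EE z^{N_a}$ satisfies
\[
\EE_QN_a=m+y,\quad \Var_QN_a\le3m,\quad \EE_Q\ln L=I_a(y),\quad \Var_Q\ln L\le Cy^2/m .
\]
If $y=-m$, then $z=0$, with the convention $0^0=1$.
\end{Lemma}

Let $\Pi(t)=(P_i(t))_{i\ge1}$ and $S(t)=\sum_{i\ge2}(P_i(t)-tp_i)$. Let $\widetilde J(n)$ be the sequence $(J_i(n))_{i\ge1}$ in which the first coordinate is replaced by the value at time $n$ of a new, independent Poisson process of rate $p_1$. Put
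\[
\widetilde R_{n,k}=\sum_{i\ge1}\II(\widetilde J_i(n)=k),\qquad Z_{n,k}=\widetilde R_{n,k}-\Phi_k(n).
\]
Then $|\widetilde R_{n,k}-R_{n,k}|\le1$. By the strong law for the first coordinates, a.s.
\begin{equation}\label{same}
\widetilde R_{n,k}=R_{n,k}\quad\textrm{for all large } n\textrm{ and all } k\le np_1/2 .
\end{equation}

\begin{Lemma}
For all positive integers $n\le n'$ and all measurable $f\ge0$,
\[
\EE f(\widetilde J(n),\widetilde J(n'))\le C\,\EE f(\Pi(n),\Pi(n')).
\]
For every $M>0$ there is $c_M>0$ such that, for all large $n$ and all measurable $f\ge0$,
\[
\EE f(\widetilde J(n))\ge c_M\,\EE\big[f(\Pi(n))\,\II(|S(n)|\le M\sqrt n)\big].
\]
\end{Lemma}

Put $d_k(t)=\sum_i\pi_k(tp_i)|k-tp_i|$. Note that $t|\Phi_k'(t)|\le d_k(t)$.

\begin{Lemma}
{\rm(a)} $\sup_k d_k(t)^2/(t\Phi_k(t))\to0$ as $t\to\infty$.

{\rm(b)} $d_k(t)^2\le Ck^{-1/2}\,t\,\Phi_k(t)$ for all $k$ and $t$.

{\rm(c)} $d_k(t)\le4t^{1/3}\Phi_k(t)+C$ for $k\le t^{1/3}$.
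\end{Lemma}

The next lemma shows that each block is nearly unrelated to all but a few others. For $a=(n,k)$ let $\xi_{a,i}=\II(P_i(n)=k)$. Define the overlap of two sites by
\[
\rho(a,b)=(m_am_b)^{-1/2}\sum_{i\ge1}\EE\,\xi_{a,i}\xi_{b,i}.
\]

\begin{Lemma}
If $a=(n,k)$ and $b=(n',k)$, then
\begin{equation}\label{ou}
\rho(a,b)=e^{-|u_k(n')-u_k(n)|/2}.
\end{equation}
If a set $F$ contains at most one site of each block, then, for every site $a$ and every $h\ge1$, at most $21h^6$ sites $b\in F$ satisfy $\rho(a,b)\ge1/h$.
\end{Lemma}

\begin{proof}
For $n\le n'$ we have $\sum_i\pi_k(np_i)e^{-(n'-n)p_i}=(n/n')^k\Phi_k(n')$, which is (\ref{ou}).

The overlap is the scalar product of the unit vectors $e_a=m_a^{-1/2}(\xi_{a,i})_{i\ge1}$ in the direct sum of copies of $L^2(\PP)$. Consider the sites of $F$ on one level $l$. By (\ref{ou}), the row sums of their Gram matrix are at most $1+2\sum_{j\ge0}e^{-j/2}<7$. So this matrix has norm at most $7$, and the sum of $\langle e_a,e_b\rangle^2$ over these sites $b$ is at most $7$. Thus each level contributes at most $7h^2$ sites.

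Now let $a=(n,k)$ and $b=(n',l)$ with $l\ne k$. By symmetry assume $n\le n'$. If $l<k$, then $\rho(a,b)=0$. If $l>k$, then
\[
\sum_i\EE\,\xi_{a,i}\xi_{b,i}=\sum_i\pi_k(np_i)\pi_{l-k}((n'-n)p_i)\le m_a(l-k)^{-1/2},
\]
and the same sum is at most $m_b$. Hence $\rho(a,b)^2\le|l-k|^{-1/2}$, so at most $2h^4+1\le3h^4$ levels contribute.
\end{proof}

In the other direction, the counts change little within a small part of a block.

\begin{Lemma}
For any $\delta\in(0,1)$ and $M\ge1$ there is $\eta\in(0,1)$ with the following property. For every site $a=(n,k)$ and every $x$ with $\sqrt{m_a}\le x\le m_a$,
\[
\PP\Big(\max_{n':\ |u_k(n')-u_k(n)|\le\eta}|Z_{n',k}-Z_{n,k}|>\delta x\Big)\le Ce^{-Mx^2/m_a}.
\]
The same holds with $R_{P(n),k}-\Phi_k(n)$ in place of $Z_{n,k}$.
\end{Lemma}

\begin{proof}
Put
\[
m=m_a,\quad w=\frac xm\le1,\quad H=\frac{x^2}m\ge1,\quad \kappa=\frac{24(M+1)}\delta,\quad \eta=\frac{e^{-2\kappa}}{11\kappa^2}.
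\]
On the interval $\Delta=\{t:\ |u_k(t)-u_k(n)|\le\eta\}$ we have $\Phi_k\le em$, by (\ref{clock}).

For integers $s\le t$ in $\Delta$, let $V(s,t)$ be the number of cells with $\widetilde J_i(s)<k\le\widetilde J_i(t)$ or $\widetilde J_i(s)\le k<\widetilde J_i(t)$. Only these cells can change $\widetilde R_{\cdot,k}$ during $[s,t]$. By (\ref{flux}), the poissonised version of $V(s,t)$ is a sum of independent indicators with mean at most
\[
v(s,t)=\int_s^t\Phi_k\,du_k\le em\,(u_k(t)-u_k(s)).
\]
By (\ref{clock}), $v(s,t)$ also bounds the variation of $\Phi_k$ on $[s,t]$. A random variable $\zeta$ with values in $\{-1,0,1\}$ satisfies
\[
\ln\EE e^{\lambda(\zeta-\EE\zeta)}\le\EE(e^{\lambda\zeta}-1-\lambda\zeta)\le\PP(\zeta\ne0)\lambda^2e^{|\lambda|}.
\]
Hence Lemma 2 gives, for $\lambda>0$,
\begin{equation}\label{mgf}
\EE e^{\lambda|Z_{t,k}-Z_{s,k}|}\le C\exp\{v(s,t)\lambda^2e^\lambda\},\qquad
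\EE e^{\lambda V(s,t)}\le C\exp\{v(s,t)e^\lambda\}.
\end{equation}

Let $\ell\ge0$ be the least integer with $2^{-\ell}\le w$. Then $2^\ell\le2/w\le2x$. For $0\le j\le\ell$, cut $\Delta$ into $2^j$ pieces on which $u_k$ has equal increments. For an integer $t\in\Delta$, let $t_j$ be the first integer in the piece of generation $j$ that contains $t$.

Let $1\le j\le\ell$. There are at most $2^j$ pairs $(t_{j-1},t_j)$, and $v(t_{j-1},t_j)\le11\eta m2^{-j}$. Apply (\ref{mgf}) with $\lambda=\kappa w2^{j/2}\le2\kappa$:
\[
\PP\Big(|Z_{t_j,k}-Z_{t_{j-1},k}|>\frac{\delta x2^{-j/4}}{24}\Big)\le C\exp\{H-(M+1)H2^{j/4}\}\le C\exp\{-MH2^{j/4}\}.
\]
We sum over the pairs and over $j$, using $MH\ge1$ and $\sum_{j\ge1}2^{-j/4}<6$. Outside an event of probability at most $Ce^{-MH}$, we get $|Z_{t_\ell,k}-Z_{t_0,k}|\le\delta x/4$ for all integers $t\in\Delta$.

Let $s',s''$ be the first and last integers in a piece of generation $\ell$. Then $v(s',s'')\le6\eta x\le\delta x/8$, and (\ref{mgf}) with $\lambda=\kappa$ gives
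\[
\PP(V(s',s'')>\delta x/8)\le Ce^{x-3(M+1)x}.
\]
There are at most $2x$ such pieces, and $x\ge H$. So, outside another event of probability at most $Ce^{-MH}$, we have $|Z_{t,k}-Z_{t_\ell,k}|\le\delta x/4$ for all integers $t\in\Delta$. Since $t_0$ does not depend on $t$, the lemma follows. For the poissonised counts the proof is the same, without Lemma 2.
\end{proof}

\noindent{\it Proof of Theorem 1.}
Write $I_a=I_a(x_a)$. By Lemma 1(a), $I_a\le Cm_a$, so $m_a\to\infty$ along $D$. Since $km_a\le n$, we have $n\to\infty$ and $n/k\to\infty$ along $D$. Let
\[
A_a=\{Z_a/x_a\ge1\}.
\]
By (\ref{same}), up to a null event, infinitely many sites are exceptional if and only if infinitely many $A_a$ occur.

\medskip
(i) Take $\delta$ from Lemma 1(b) with $\varepsilon=1-s$. Take $M\ge1$ such that $I_a\le Mx_a^2/m_a$ on $D$, and then $\eta$ from Lemma 5. After removing finitely many sites, $x_a^2\ge m_a$ on $D$.

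Split each set $\beta\cap D$ into at most $2\lceil1/\eta\rceil$ parts such that, in each part, the $x_a$ have one sign and the clock values differ by at most $\eta$. In a given part let $a$ minimise $|x_a|$. If $A_b$ occurs for some $b$ in this part, then either $Z_a/x_a\ge1-\delta$ or $|Z_b-Z_a|>\delta|x_a|$. By Lemma 2, the Chernoff bound and Lemma 5, the union of these events $A_b$ has probability at most
\[
Ce^{-I_a((1-\delta)x_a)}+Ce^{-I_a}\le Ce^{-sI_a}.
\]
These bounds are summable over all parts, and each part is finite. The Borel--Cantelli lemma gives (i). The same argument applies to $N_a$.

\medskip
(ii) Choose $\varepsilon\in(0,1/4)$ with $\Sigma(1+4\varepsilon)=\infty$, and take $\delta$ from Lemma 1(b).

\smallskip
{\it Step 1. A large family of sites with small overlaps.}
In each block that meets $D$, choose a site of $D$ with the least $I_a$. For infinitely many integers $h$, at least $e^{(1+3\varepsilon)h}$ chosen sites satisfy $h-1<I_a\le h$, since otherwise $\Sigma(1+4\varepsilon)<\infty$. Below $h\to\infty$ through such integers, and all estimates are uniform over the sites concerned. By Lemma 1(a),
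\begin{equation}\label{size}
x_a^2\asymp hm_a,\qquad m_a\ge ch .
\end{equation}
In particular $k\le n$, so at most $e^h$ of these sites have $n\le e^{h/2}$. We discard them.

Say that a site has \emph{type I} if $k\le n^{1/3}$ and $|x_a|\le m_a/2$, and \emph{type II} otherwise. At least a quarter of the remaining sites have the same type and the same sign of $x_a$. Among them we select sites one at a time, each time deleting the sites whose overlap with the selected one is at least $1/h$. By Lemma 4, for large $h$ we obtain a set $F$ of $\lceil e^{(1+2\varepsilon)h}\rceil\le e^{2h}$ sites of one type and one sign, such that
\[
h\le2\ln n\ \textrm{ for }(n,k)\in F,\qquad \rho(a,b)\le1/h\ \textrm{ for distinct }a,b\in F .
\]
We shall prove that
\begin{equation}\label{goal}
\PP\Big(\bigcup_{a\in F}A_a\Big)\ge c .
\end{equation}

{\it Step 2. The poissonised scheme.}
For $a\in F$ apply Lemma 1(c) with $y_a=\max\{(1+\delta)x_a,-m_a\}$. This gives $z_a$, $L_a$ and $Q_a$. We have $|z_a-1|\le C\sqrt{h/m_a}$, and $I_a(y_a)\le(1+\varepsilon)h$ by Lemma 1(b). Let
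\[
T_a=\big\{|N_a-m_a-y_a|\le\delta|x_a|/2,\ \ 0<L_a\le e^{(1+2\varepsilon)h}\big\}.
\]
By the Chebyshev inequality, Lemma 1(c) and (\ref{size}), $Q_a(T_a)\to1$. On $T_a$ we have
\begin{equation}\label{cross}
(N_a-m_a)/x_a\ge1 .
\end{equation}
Indeed, if $y_a=(1+\delta)x_a$, then the ratio is at least $1+\delta/2$. Otherwise $z_a=0$, and $L_a>0$ forces $N_a=0$.

Put $f_a=L_a\II(T_a)$. For $a=(n,k)$ this is a function of $\Pi(n)$, and
\begin{equation}\label{first}
\EE f_a=Q_a(T_a)\to1,\qquad \EE f_a^2\le e^{(1+2\varepsilon)h}\le|F| .
\end{equation}
With $q_{a,i}=\EE\xi_{a,i}\le1/e$ we have
\begin{equation}\label{prod}
L_a=\prod_{i\ge1}\big(1+\chi_{a,i}(\xi_{a,i}-q_{a,i})\big),\qquad \chi_{a,i}=\frac{z_a-1}{1+q_{a,i}(z_a-1)}.
\end{equation}
All the numbers $\chi_{a,i}$, $a\in F$, have the same sign, and $|\chi_{a,i}|\le2|z_a-1|$. The cells are independent. So, for distinct $a,b\in F$,
\begin{equation}\label{second}
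\EE f_af_b\le\EE L_aL_b=\prod_{i\ge1}\big(1+\chi_{a,i}\chi_{b,i}\operatorname{Cov}(\xi_{a,i},\xi_{b,i})\big)\le e^{Ch\rho(a,b)}\le C .
\end{equation}
Therefore $\EE(\sum_{a\in F}f_a)^2\le C|F|^2$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{pois}
\PP\Big(\bigcup_{a\in F}T_a\Big)\ge c .
\end{equation}

{\it Step 3. Sites of type I.}
Here $y_a=(1+\delta)x_a$. By Lemma 3(a), the derivative of $\sqrt{\Phi_k(t)}$ is $o(t^{-1/2})$, uniformly in $k$. For $|t-n|\le4\sqrt{hn}$ this gives $\sqrt{\Phi_k(t)}-\sqrt{m_a}=o(\sqrt h)$. By (\ref{size}) and $k\le n^{1/3}$, for such $t$,
\[
\Phi_k(t)-m_a=o(|x_a|),\qquad u_k(t)-u_k(n)=2k\ln\frac tn-\ln\frac{\Phi_k(t)}{m_a}=o(1).
\]
The Chernoff bound gives $\PP(|P(n)-n|>4\sqrt{hn})\le2e^{-3h}$. Apply Lemma 5 with $\delta/4$ in place of $\delta$, and with $M$ so large that $Mx_a^2/m_a\ge3h$. Since $|N_a-\widetilde R_{P(n),k}|\le1$ and $|x_a|\to\infty$, we obtain, for large $h$,
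\[
\PP\big(|N_a-\widetilde R_a|>\delta|x_a|/2\big)\le Ce^{-3h}.
\]
On $T_a$ the ratio in (\ref{cross}) is at least $1+\delta/2$. Hence $\PP(T_a\setminus A_a)\le Ce^{-3h}$. As $|F|\le e^{2h}$, (\ref{goal}) follows from (\ref{pois}).

\smallskip
{\it Step 4. Sites of type II.}
Under $Q_a$ the coordinates of $\Pi(n)$ are independent. Their densities with respect to the original laws are the factors in (\ref{prod}), which are bounded by $C$. Hence
\[
\Var_{Q_a}S(n)\le Cn,\qquad |\EE_{Q_a}S(n)|=\Big|\sum_{i\ge2}\chi_{a,i}q_{a,i}(k-np_i)\Big|\le C\sqrt{h/m_a}\;d_k(n).
\]
If $k>n^{1/3}$, the last expression is at most $Cn^{-1/12}\sqrt{hn}$, by Lemma 3(b). If $k\le n^{1/3}$, then $|x_a|>m_a/2$, so $m_a\asymp h$, and the expression is at most $Chn^{1/3}$, by Lemma 3(c). In both cases it is $o(\sqrt n)$, because $h\le2\ln n$. Thus $Q_a(|S(n)|\le M\sqrt n)\ge3/4$ for some constant $M$.

Let $\widetilde f_a$ be the function $f_a$ evaluated at $\widetilde J(n)$. By the second part of Lemma 2,
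\[
\EE\widetilde f_a\ge c_M\,Q_a\big(T_a\cap\{|S(n)|\le M\sqrt n\}\big)\ge c .
\]
By its first part, (\ref{first}) and (\ref{second}), $\EE(\sum_{a\in F}\widetilde f_a)^2\le C|F|^2$. So some $\widetilde f_a$ is positive with probability at least $c$. By (\ref{cross}), $\widetilde f_a>0$ implies $A_a$. This proves (\ref{goal}).

\smallskip
{\it Step 5. Conclusion.}
The sets $F$ for different $h$ are disjoint. By (\ref{goal}), infinitely many sites are exceptional with positive probability. A finite permutation of $X_1,X_2,\dots$ changes only finitely many $R_a$, $a\in D$. By the Hewitt--Savage zero--one law, the probability equals one. For $N_a$ we use (\ref{cross}) and (\ref{pois}), and apply the zero--one law to the increments $\Pi(n)-\Pi(n-1)$. \qed

\section{Proofs of Corollaries 1--3}

Suppose that $m_a\ge1$ on $D$, so that $k\le n$ there. Let $n'\le n''$ be the first and last times in $\beta\cap D$. By (\ref{clock}), the sum of $k/n$ over $\beta\cap D$ is at most $k/n'+k\ln(n''/n')\le2$. Hence, for any numbers $v_a\ge0$,
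\begin{equation}\label{lower}
\sum_\beta\ \max_{a\in\beta\cap D}v_a\ge\frac12\sum_{a=(n,k)\in D}\frac kn\,v_a .
\end{equation}

\noindent{\it Proof of Corollary 1.}
By (\ref{mean}), we may replace $Y_{n,k}$ with $R_{n,k}-\Phi_k(n)$.

(a) Let $D=\{(n,k):\ n\ge n_0,\ k\in\cK_n\}$, with $n_0\ge3$ so large that $m_a\ge1$ on $D$. Up to an integer time $T$, at most $W_T$ levels are used. Level $k$ is used during an interval $[n',n'']$, and $1\le\Phi_k\le T$ at its endpoints. The number of blocks that this interval meets is at most
\[
2+u_k(n'')-u_k(n')\le2+\ln T+2\sum_{n=n'}^{n''}\frac kn .
\]
Summing over the levels, we get
\begin{equation}\label{count}
\cN_D(T)\le W_T(2+\ln T)+2\sum_{n_0\le n\le T}\frac{W_n}n\le CW_T\ln T .
\end{equation}
Put $h_n=\ln(W_n\ln n)$, and order the blocks by their first times in $D$. By (\ref{count}), $e^{h_n}\ge cj$ at every site of $D$ in the $j$th block. So the series $\sum_\beta\max_{\beta\cap D}e^{-sh_n}$ converges for $s>1$. By (\ref{lower}), for $0<s\le1$ it is at least $\frac12\sum_{n\ge n_0}(n\ln n)^{-1}=\infty$.

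Take $x_a=\pm r\sqrt{2B_ah_n}$ with $r>0$. Then $x_a/m_a\to0$, so $I_a(x_a)\sim r^2h_n$ by Lemma 1(a). After removing finitely many sites, Theorem 1(i) applies if $r>1$, and Theorem 1(ii) applies if $r<1$.

(b) The number $\tau$ is the exponent of convergence of the sequence of first times of the blocks in $D$. That is, $\sum_\beta\max_{\beta\cap D}n^{-s}$ converges for $s>\tau$ and diverges for $0<s<\tau$. Theorem 1 with $x_a=\pm r\sqrt{2B_a\ln n}$ gives the upper limit $\sqrt\tau$, as in (a).

It remains to show that $\tau\le1$. Consider a block that contains a site $(n,k)$ with $n\le T$ and $\Phi_k(n)\ge1$. By (\ref{clock}), the corresponding interval $\{t:\ j\le u_k(t)<j+1\}$ lies in $(0,eT]$, and $\Phi_k\ge1/e$ on it. So the number of such blocks is at most
\[
e\sum_{k\ge1}\int_0^{eT}\Phi_k\,du_k\le2e^2T .
\]
Hence $\tau\le1$. \qed

\medskip
\noindent{\it Proof of Corollary 2.}
Let $D=\{(n,k):\ k\in\cK_n\}$. The function $t^{-k}\Phi_k(t)$ is decreasing.

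First suppose that $m_a\le m^*<\infty$ at infinitely many sites of $D$. We show that both (\ref{slln}) and (\ref{series}) fail. At such a site $(n,k)$ we have $\Phi_k\le em^*$ on $[n,ne^{1/k}]$. The sum of $k/n'$ over the integers $n'$ in this interval is at least one. So the tails of the series (\ref{series}) do not tend to zero. Next, by Lemmas 1(a) and 2 and the Chebyshev inequality, for large $n$,
\[
\PP(R_a=0)\ge\PP(\widetilde R_a=0)-\PP(J_1(n)=k)\ge c_M\big(e^{-2m^*}-M^{-2}\big)-Cn^{-1/2}.
\]
For large $M$ this stays bounded away from zero, as does $\PP(N_a=0)$. So (\ref{slln}) fails in both schemes.

Now let $m_a\to\infty$ along $D$. We remove finitely many times, so that $m_a\ge1$ on $D$. For $0<\delta\le1$ we have $I_a(\pm\delta m_a)\asymp\delta^2m_a$. Apply Theorem 1(i) with $s=1/2$ and Theorem 1(ii) with $s=2$. It follows that, in either scheme, (\ref{slln}) is equivalent to
\begin{equation}\label{blockseries}
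\sum_\beta\ \max_{a\in\beta\cap D}e^{-\varepsilon m_a}<\infty\quad\textrm{for every }\varepsilon>0 .
\end{equation}
By (\ref{lower}), this implies (\ref{series}).

For the converse, fix a level $k$ of $D$. It is used at all times from some $n_k\ge k$ onwards. To each block on this level attach the interval $[u_k(n),u_k(n)+1]$ of clock values, where $(n,k)$ attains the maximum in (\ref{blockseries}). On this interval $\Phi_k\ge\Phi_k(n)/e$, and the intervals cover almost every point at most twice. So the contribution of level $k$ to (\ref{blockseries}) is at most
\[
2\int_{n_k}^\infty e^{-\varepsilon\Phi_k(t)/e}\,du_k(t)
=4k\int_{n_k}^\infty e^{-\varepsilon\Phi_k(t)/e}\,\frac{dt}t-2\int_{\Phi_k(n_k)}^\infty e^{-\varepsilon v/e}\,\frac{dv}v .
\]
We drop the last term. For $n>n_k$ and $t\in[n-1,n]$ we have $\Phi_k(t)\ge(1-1/n)^k\Phi_k(n)\ge\Phi_k(n)/e$. Hence the contribution is at most $8\sum_{n>n_k}(k/n)\exp\{-\varepsilon\Phi_k(n)/e^2\}$. Summing over $k$, we see that (\ref{series}) implies (\ref{blockseries}). \qed

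\begin{Lemma}
Assume (\ref{zipf}) and put $\mu_{n,k}=\sigma\theta n^\theta\,\Gamma(k-\theta)/k!$. Then, uniformly in $k\ge1$,
\[
\Phi_k(n)=\mu_{n,k}+o\big(\sqrt{\mu_{n,k}\ln n}\big)\quad\textrm{as }n\to\infty .
\]
\end{Lemma}

\noindent{\it Proof of Corollary 3.}
Put $\nu=\theta/(1+\theta)$ and $\psi(r)=\nu r^{-1-\theta}$. Then $g_n=n^{\nu+o(1)}$, and $g_n$ is eventually increasing. The numbers $\mu_{n,k}$ decrease in $k$, and $\mu_{n,k}\sim\psi(r)\ln n$ when $k\sim rg_n$. By Lemma 6, for fixed $0<r<r'$,
\begin{align}
\Phi_k(n)&\ge(\psi(r)+o(1))\ln n\quad\textrm{uniformly in } k\le rg_n,\label{big}\\
\Phi_k(n)&\le(\psi(r)+o(1))\ln n\quad\textrm{uniformly in } rg_n\le k\le r'g_n.\label{small}
\end{align}
By Lemma 1(a), both bounds also hold for $I_a(-m_a)=-\ln\PP(N_a=0)$.

(a) If $K_n=o(g_n)$, then $\min_{k\le K_n}\Phi_k(n)/\ln n\to\infty$ by (\ref{big}), and (\ref{series}) holds. Otherwise, for some $r>0$, we have $K_T\ge4rg_T$ for infinitely many $T$. For large such $T$ and $T\le n\le2T$, the set $\cK_n$ contains all levels in $[rg_n,2rg_n]$. By (\ref{small}), these sites contribute at least $T^{2\nu-\varepsilon\psi(r)+o(1)}$ to (\ref{series}). So the series diverges for small $\varepsilon$. It remains to apply Corollary 2.

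(b) We use Theorem 1 with $x_a=-m_a$, so that $a$ is exceptional exactly when $R_a=0$.

Let $\psi(r)>2\nu$ and $D=\{(n,k):\ n\ge n_0,\ k\le rg_n\}$, with $n_0$ large. The bound (\ref{count}) applies to this set and gives $\cN_D(T)\le T^{2\nu+o(1)}$. Together with (\ref{big}), this yields $\Sigma(s)<\infty$ for some $s<1$. Hence $G_n>rg_n$ for all large $n$ a.s.

Let $\psi(r)<2\nu$, $r'>r$ and $D=\{(n,k):\ n\ge n_0,\ rg_n\le k\le r'g_n\}$. By (\ref{lower}) and (\ref{small}),
\[
\Sigma(s)\ge\sum_{n\ge n_0}n^{2\nu-1-s\psi(r)+o(1)}=\infty
\]
for some $s>1$. Hence $G_n\le r'g_n$ infinitely often a.s. Since $\psi(r)=2\nu$ at $r=2^{-1/(1+\theta)}$, the lower limit is as stated.

If $r<1$, then Lemma 2 and (\ref{big}) give
\[
\PP(\widetilde R_{n,k}=0\textrm{ for some }k\le rg_n)\le n^{\nu-\psi(r)+o(1)}\to0 .
\]
Let $1<r<r'$. The vector $(R_{P(n),k})_{k\ge1}$ is a sum of independent zero--one vectors, each with at most one non-zero coordinate. Such a sum is negatively associated (Joag-Dev and Proschan, 1983; the infinite sum is covered by passing to the limit). In particular, the probability that several coordinates are all positive is at most the product of the separate probabilities. By Lemma 2 and (\ref{small}),
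\[
\PP(\widetilde R_{n,k}>0\textrm{ for all }k\in[rg_n,r'g_n])\le C\exp\{-n^{\nu-\psi(r)+o(1)}\},
\]
which is summable in $n$. In view of (\ref{same}), these two bounds show that $G_n/g_n\to1$ in probability and that $\limsup G_n/g_n\le1$ a.s. Convergence in probability gives a.s. convergence along a subsequence, so the upper limit equals one. \qed

\section*{Appendix}

\noindent{\it Proof of Lemma 1.}
Let $q_i=\pi_k(np_i)\le1/e$. For $z\ge0$, under the measure $Q$ with density $L=z^{N_a}/\EE z^{N_a}$, the indicators $\xi_{a,i}$ are independent with means $q_iz/(1+q_i(z-1))$. Denote the sum of these means by $m(1+w)$. Then
\begin{equation}\label{wz}
1+w=\frac zm\sum_i\frac{q_i}{1+q_i(z-1)},\qquad w=\frac{z-1}m\sum_i\frac{q_i(1-q_i)}{1+q_i(z-1)} .
\end{equation}
The function $w=w(z)$ is continuous and strictly increasing, with $w(0)=-1$ and $1+w(11)\ge11/(1+10/e)>7/3$. So its inverse $z(w)$ maps $[-1,4/3]$ into $[0,11]$. On this range, (\ref{wz}) gives $z\asymp1+w$ and $|z-1|\asymp|w|$, with absolute constants. Using the first relation near $z=0$ and both relations elsewhere, we get
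\begin{equation}\label{lnz}
|\ln z(w)|\asymp|\ln(1+w)|,\qquad -1<w\le4/3 .
\end{equation}

For $w>-1$, the supremum defining $I_a(wm)$ is attained at $\lambda=\ln z(w)$. Hence
\[
I_a(wm)=m(1+w)\ln z-\ln\EE z^{N_a}=m\int_0^w\ln z(v)\,dv .
\]
As $w\downarrow-1$, the middle expression tends to $-\ln\PP(N_a=0)$, which equals $I_a(-m)$ by definition. So the integral formula also holds at $w=-1$.

The function $\ln(1+v)$ is integrable on $[-1,4/3]$ and equivalent to $v$ at zero. Thus (\ref{lnz}) gives $I_a(wm)\asymp mw^2$. As $w\to0$, (\ref{wz}) gives $\ln z\sim wm/B_a$, whence $I_a(x)\sim x^2/(2B_a)$. The remaining claims in (a) follow from $I_a(-m)=-\sum_i\ln(1-q_i)$ and $q_i\le\min\{1/e,k^{-1/2}\}$.

For (b), let $x=wm$ and $y=w'm$, and integrate $|\ln(1+v)|$ between $w$ and $w'$. If $|w|\le1/2$, the integral is at most $C\delta w^2$. If $|w|>1/2$, it tends to zero uniformly as $\delta\to0$. Since $I_a(x)\asymp mw^2$, this proves (b).

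For (c), take $w=y/m$ and $z=z(w)$. Then $\Var_QN_a\le\EE_QN_a=m(1+w)\le3m$. If $z>0$, then $\ln L=I_a(y)+(N_a-m-y)\ln z$. So $\EE_Q\ln L=I_a(y)$ and
\[
\Var_Q\ln L\le Cm(1+w)\ln^2(1+w)\le Cmw^2 .
\]
If $z=0$, then $N_a=0$ and $\ln L=I_a(-m)$ $Q$-a.s. \qed

\medskip
\noindent{\it Proof of Lemma 2.}
The sequence $(J_i(n))_{i\ge1}$ has the law of $\Pi(n)$ given $P(n)=n$. Summing out the first coordinate, we find that the law of $(J_i(n))_{i\ge2}$ has density
\[
\varphi_n=\frac{\pi_j(np_1)}{\pi_n(n)},\qquad j=n-\sum_{i\ge2}P_i(n)=np_1-S(n),
\]
with respect to the law of $(P_i(n))_{i\ge2}$. Here $\pi_j=0$ for $j<0$. The first coordinates of $\widetilde J(n)$ and $\Pi(n)$ have the same law and are independent of the other coordinates. So $\varphi_n$ is also the density of the law of $\widetilde J(n)$ with respect to that of $\Pi(n)$.

By Stirling's formula, $\pi_n(n)\asymp n^{-1/2}$ and $\max_j\pi_j(np_1)\le Cn^{-1/2}$, so $\varphi_n\le C$. The same formula gives $\varphi_n\ge c_M$ if $|S(n)|\le M\sqrt n$ and $n$ is large. This proves the second statement, and the first one for $n=n'$. For $n<n'$, both $\widetilde J$ and $\Pi$ have independent stationary increments. Thus the density for the pair of times is a product of two bounded densities. \qed

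\medskip
\noindent{\it Proof of Lemma 3.}
The inequality $\ln(k/x)\ge2(1-\sqrt{x/k})$ gives
\begin{equation}\label{gauss}
\pi_k(x)=\pi_k(k)\,e^{-k\ln(k/x)+k-x}\le k^{-1/2}e^{-v^2},\qquad v=|\sqrt k-\sqrt x| .
\end{equation}
Let $H_k(x)=\pi_k(x)(k-x)^2/x$. For $x\le1$ we have $H_k(x)\le k^2/k!$. For $x\ge1$, both $\sqrt{k/x}$ and $\sqrt{x/k}$ are at most $1+v$, and $H_k(x)\le k^{-1/2}v^2(2+v)^2e^{-v^2}$. In both cases $H_k(x)\le C\max\{k,x\}^{-1/2}$. By the Cauchy--Schwarz inequality,
\[
\frac{d_k(t)^2}{t\Phi_k(t)}\le\sum_ip_iH_k(tp_i)\le C\sum_ip_i\max\{k,tp_i\}^{-1/2}.
\]
This gives (b). The right side is largest at $k=1$, where it tends to zero by dominated convergence. This gives (a).

In (c), the cells with $tp_i\le4t^{1/3}$ contribute at most $4t^{1/3}\Phi_k(t)$. For the other cells $v\ge t^{1/6}$ in (\ref{gauss}), so they contribute at most $t\exp\{-t^{1/3}\}\le C$. \qed

\medskip
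\noindent{\it Proof of Lemma 6.}
By Fubini's theorem and integration by parts, respectively,
\[
\Phi_k(n)=\int_0^\infty\alpha(n/y)\pi_k'(y)\,dy,\qquad \mu_{n,k}=\int_0^\infty\sigma(n/y)^\theta\pi_k'(y)\,dy .
\]
Here $\pi_k'(y)=\pi_k(y)(k-y)/y$, and $\int_0^\infty\pi_k(y)(k-y)^2y^{-1}dy=1$. By (\ref{zipf}), for every $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
(\alpha(x)-\sigma x^\theta)^2\le x^\theta(\varepsilon\ln^+x+C_\varepsilon)\quad\textrm{for all }x>0 .
\]
The Cauchy--Schwarz inequality now gives
\[
(\Phi_k(n)-\mu_{n,k})^2\le n^\theta\int_0^\infty y^{-\theta-1}\pi_k(y)\big(\varepsilon\ln n+\varepsilon\ln^+(1/y)+C_\varepsilon\big)\,dy .
\]
We have $\int_0^\infty y^{-\theta-1}\pi_k(y)\,dy=\Gamma(k-\theta)/k!$ and
\[
\int_0^1y^{-\theta-1}\pi_k(y)\ln(1/y)\,dy\le\frac1{(k-\theta)^2k!}\le C\,\frac{\Gamma(k-\theta)}{k!}.
\]
Hence $(\Phi_k(n)-\mu_{n,k})^2\le C\mu_{n,k}(\varepsilon\ln n+\varepsilon+C_\varepsilon)$. Since $\varepsilon$ is arbitrary, the lemma follows. \qed

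\bigskip
\footnotesize

{\sc Barbour, A. D., Gnedin, A. V.}, 2009. Small counts in the infinite occupancy scheme. Electron. J. Probab. 14, 365--384.

{\sc Barbour, A. D., Hall, P.}, 1984. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc. 95, 473--480.

{\sc Ben-Hamou, A., Boucheron, S., Ohannessian, M. I.}, 2017. Concentration inequalities in the infinite urn scheme for occupancy counts and the missing mass, with applications. Bernoulli 23, 249--287.

{\sc Buraczewski, D., Dovgay, B., Marynych, A.}, 2020. Moderate parts in regenerative compositions: the case of regular variation. arXiv:2006.10401.

{\sc Buraczewski, D., Iksanov, A., Kotelnikova, V.}, 2023. Laws of the iterated and single logarithm for sums of independent indicators, with applications to the Ginibre point process and Karlin's occupancy scheme. arXiv:2306.15027.

{\sc Chebunin, M.}, 2017. On the accuracy of the poissonisation in the infinite occupancy scheme. arXiv:1712.03487. Journal version: Sib. Electron. Math. Rep. 18 (2021), 1035--1045.

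{\sc D\"umbgen, L., Samworth, R., Wellner, J.}, 2019. Bounding distributional errors via density ratios. arXiv:1905.03009.

{\sc Dutko, M.}, 1989. Central limit theorems for infinite urn models. Ann. Probab. 17, 1255--1263.

{\sc Gnedin, A., Hansen, B., Pitman, J.}, 2007. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. Probab. Surveys 4, 146--171.

{\sc Good, I. J.}, 1953. The population frequencies of species and the estimation of population parameters. Biometrika 40, 237--264.

{\sc Iksanov, A., Kotelnikova, V.}, 2023. A law of the iterated logarithm for small counts in Karlin's occupancy scheme. arXiv:2310.06087.

{\sc Joag-Dev, K., Proschan, F.}, 1983. Negative association of random variables with applications. Ann. Statist. 11, 286--295.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

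\end{document}
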